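# A taxonomy of forgetting curves for logit learning in 2 × 2 discoordination games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Logit learners generally need a large intensity of choice to approach a mixed equilibrium, but a large intensity destabilizes learning. Pangallo, Sanders, Galla and Farmer located this instability for Experience-Weighted Attraction (EWA), which forgets geometrically. How much can be gained by forgetting differently? We find the sharp orders of magnitude in 2 × 2 games with a cycle of best responses. The players share an intensity of choice and a forgetting curve, that is, non-negative weights on past rounds, with mean age at most $M$.

The largest intensity compatible with linear stability is of order $\sqrt M$ for geometric curves, $M$ for non-increasing curves, and $\exp\Theta(\sqrt M)$ for arbitrary curves. Suppose next that the players observe only realized moves, and that the equilibrium is not uniform for both. Over $N\ge M^2$ rounds, the smallest root-mean-square distance of their mixed strategies from equilibrium is of order $M^{-1/4}$, $M^{-1/3}$ and $M^{-1/2}\log M$ in the three classes. The last rate is shown to be attained for $N\le\exp(cM/\log^2M)$. All the other error bounds hold for every $N\ge M^2$.

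**Key Words:** EWA Learning, Weighted Fictitious Play, Mixed Equilibrium, Memory, Lower Bounds.

**JEL Class.:** C62, C73, D83.

## 1 Introduction

How close to a mixed equilibrium can forgetful players get? A logit player who is indifferent between two strategies uses them equally often. To sustain any other mixture she must perceive a payoff difference of order $1/\beta$, where $\beta$ is her intensity of choice. Play can therefore be close to a non-uniform Nash Equilibrium (NE) only if $\beta$ is large. But a large $\beta$ makes her overreact, both to outdated information and to the randomness of her opponent's moves.

Pangallo et al. (2017) quantify the first overreaction for Experience-Weighted Attraction (EWA). In *discoordination games*, where best responses form a cycle, their threshold says that the fixed point is stable up to $\beta$ of order $\sqrt M$. Here $M$ is the mean age of the observations, and attractions are normalized to be average payoffs. They study the second overreaction by simulation, and report that it blurs the deterministic picture without changing it.

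This paper determines how far their threshold can be moved, and how accurate learning can become, when geometric discounting is replaced by any other *forgetting curve*. Table 1 gives the answer.

| Curves with mean age at most $M$ | Largest $\beta$ with a linearly stable fixed point | Smallest distance from the NE with realized moves |
|---|---|---|
| Geometric (EWA) | $\Theta(\sqrt M)$ (Pangallo et al.) | $\Theta(M^{-1/4})$ |
| Non-increasing | $\Theta(M)$ | $\Theta(M^{-1/3})$ |
| Arbitrary | $\exp\Theta(\sqrt M)$ | $\Theta(M^{-1/2}\log M)$ |

*Table 1: The taxonomy, for a fixed discoordination game and large $M$. The last column assumes that the NE is not uniform for both players, and refers to the root-mean-square distance over $N\ge M^2$ rounds. The upper bound in its last entry also requires $N\le\exp(cM/\log^2M)$.*

The main contribution is the last row, together with its separation from the second. An explicit curve raises the stable intensity from a power of $M$ to a stretched exponential. Curves from the same family keep actual play within $M^{-1/2}\log M$ of the NE, starting from zero attractions. Neither order can be improved, and even the logarithm is necessary. These gains require giving some older observations more weight than some newer ones.

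**Related literature** Without forgetting, smoothed fictitious play converges in these games (Fudenberg and Kreps, 1993; Benaïm and Hirsch, 1999). Geometric forgetting is studied by Benaïm et al. (2009) and Aurell and Karreskog (2020). Galla (2009) uses a Gaussian approximation to show that sampling noise sustains cycles around a stable EWA fixed point. Our Proposition 2 is a rigorous two-sided estimate of that effect. Hart and Mas-Colell (2006) prove qualitative impossibility results for uncoupled rules with finite recall.

An additional short-term memory is known to stabilize mixed equilibria (Shamma and Arslan, 2005; Gao and Pavel, 2021; Toonsi and Shamma, 2023). The closest quantitative result is that of Cen et al. (2021). Their optimistic algorithm for zero-sum games corresponds to a non-increasing curve with $\beta$ of order $M$, so the attainability of that order is not new. To our knowledge, its optimality among non-increasing curves, the last row of Table 1 and the three lower bounds on the distance are new.

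The exponents $1/4$, $1/3$ and $1/2$ also occur in last-iterate convergence under bandit feedback (Fiegel et al., 2025; Hait et al., 2026; Zhang, 2026). Those are rates in elapsed time for players who must estimate unknown payoffs. Our rates are in the length of memory, for a time-independent rule, and our lower bounds hold in a single known game.

Several tools are borrowed from control and signal processing. Theorems on omitted values of holomorphic functions are used in simultaneous stabilization (Blondel, 1994). Our main lower bound is in the spirit of Bode's sensitivity integral (Freudenberg and Looze, 1985). High-order cancellation of low-frequency noise is the principle of sigma-delta quantization (Güntürk, 2003).

**Organization of the paper** Section 2 describes the games and Section 3 the learning model. Section 4 states and explains the results, and Section 5 concludes. The proofs are in the appendices.

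## 2 Discoordination games

Code each player's two strategies as $+1$ and $-1$. When Column plays $b$, let $2(Ab+B)$ be Row's gain from playing $+1$ instead of $-1$. When Row plays $a$, let $2(Ca+D)$ be the corresponding gain for Column. These are the parameters $A,B,C,D$ of Pangallo et al. (2017). Throughout we fix a discoordination game:

$$AC<0,\qquad |B|<|A|,\qquad |D|<|C|.$$

In its unique NE, the mean moves of Row and Column are $u^*=-D/C$ and $v^*=-B/A$. The NE is uniform for both players exactly when $B=D=0$. Put

$$F(x,y)=(A\tanh y+B,\ C\tanh x+D).$$

The unique zero of $F$ is $Z^*=(x^*,y^*)$, where $\tanh x^*=u^*$ and $\tanh y^*=v^*$.

The letters $c$ and $K$ denote positive constants that depend only on the game and may change from line to line. We write $X\lesssim Y$ for $X\le KY$, and $X\asymp Y$ if also $Y\lesssim X$.

## 3 The learning model

### 3.1 Logit learning with a forgetting curve

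A *forgetting curve* is a sequence $w_1,w_2,\ldots\ge0$ with sum one. Its *mean age* is $\sum_k kw_k$, and its generating function is $W(z)=\sum_k w_kz^k$.

In round $t\ge0$, given the past, the players independently draw moves $a_t,b_t\in\{\pm1\}$ with means $u_t=\tanh x_t$ and $v_t=\tanh y_t$, where

$$Z_t=(x_t,y_t)=\beta\sum_{k=1}^t w_k\,g_{t-k},\qquad g_t=(Ab_t+B,\ Ca_t+D).\tag{1}$$

This is the logit response to weighted past payoffs, forgone payoffs included, with zero initial attractions.

The *geometric* curve $w_k=\alpha(1-\alpha)^{k-1}$ has mean age $1/\alpha$. It gives EWA with steady-state experience and $\delta=1$, the case analysed by Pangallo et al. In their benchmark model, our $\beta$ is the reciprocal of their irrationality parameter.

For a horizon $N$, write $\langle X_t\rangle=N^{-1}\sum_{t=0}^{N-1}\mathbb E X_t$. The *error* $\varepsilon$ is defined by

$$\varepsilon^2=\big\langle (u_t-u^*)^2+(v_t-v^*)^2\big\rangle .$$

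It measures the strategies used in each round, so large oscillations around the NE produce a large error.

### 3.2 Deterministic limit

Deterministic learning replaces $g_t$ by $F(Z_t)$. Its fixed point is the unique solution of $\bar Z=\beta F(\bar Z)$ and does not depend on the curve. Write $\bar Z=(\bar x,\bar y)$. The linearized dynamics has a mode proportional to $z^{-t}$ exactly when

$$1+G^2\beta^2W(z)^2=0,\qquad G=\frac{\sqrt{|AC|}}{\cosh\bar x\,\cosh\bar y}.\tag{2}$$

We call $(\beta,w)$ *stable* if (2) has no root with $|z|<1$. The stable examples constructed below have no root with $|z|\le1$.

### 3.3 A family of curves

For $0<\theta\le1/2$, $0<\alpha\le\theta/4$ and $0\le\nu\le1$, define $\beta$ and $w$ by $\beta W=P$, where

$$P(z)=\frac{2\theta z\,\big(1-(1-\theta/2)z\big)}{\big(1-(1-\theta)z\big)\big(1-(1-\alpha)z\big)}\ \exp\!\left(\frac{\nu\theta z}{1-(1-\alpha)z}\right).\tag{3}$$

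With $q=\theta/(2\theta-2\alpha)\in(0,1)$, the rational factor equals

$$2\theta z\left(\frac{q}{1-(1-\theta)z}+\frac{1-q}{1-(1-\alpha)z}\right).$$

Hence all weights are positive, and they are decreasing if $\nu=0$. Evaluating $P$ and $P'/P$ at $1$ gives

$$\beta=\frac\theta\alpha\,e^{\nu\theta/\alpha},\qquad \sum_k kw_k=\frac1\alpha-\frac1\theta+\frac{\nu\theta}{\alpha^2}.\tag{4}$$

Setting $\alpha=\nu=0$ in (3) gives the reference rule

$$P_0(z)=\frac{\theta z}{1-z}+\frac{\theta z}{1-(1-\theta)z}.$$

It combines perfect memory with a short-term memory that damps oscillations. The idea behind (3) is that the dynamics can be written in terms of $1/P$. The exponential factor is large only where $1/P_0$ is already close to zero. It therefore increases $\beta$ enormously while perturbing the dynamics only slightly.

## 4 Taxonomy of forgetting curves

### 4.1 Fixed point analysis

**Proposition 1.** *Let $M\ge K$. For a class of curves with mean age at most $M$, let $\beta_{\max}$ be the supremum of $\beta$ over stable pairs $(\beta,w)$.*

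*(i) For geometric curves, $\beta_{\max}\asymp\sqrt M$.*

*(ii) For non-increasing curves, $\beta_{\max}\asymp M$.*

*(iii) For arbitrary curves, $\log\beta_{\max}\asymp\sqrt M$.*

*(iv) If $w$ has mean age at most $M$ and $(\beta',w)$ is stable for all $\beta'\le\beta$, then $\beta\lesssim M$.*

The proof is in Appendix B. Part (i) is the threshold of Pangallo et al., included for comparison. By (iv), the curves that attain (iii) are unstable at some smaller intensities. For these curves, making the players more responsive can restore stability.

### 4.2 Stochastic learning with geometric forgetting

**Proposition 2.** *Suppose $(B,D)\ne(0,0)$. For the geometric curve with any $\alpha\in(0,1]$, any $\beta>0$ and any $N\ge\max(K,\alpha^{-2})$,*

$$\varepsilon\asymp\min\{1,\ \beta^{-1}+\beta\sqrt\alpha\}.$$

The proof is in Appendix C. With $\alpha\ge1/M$, the smallest error has order $M^{-1/4}$, and it is reached at $\alpha=1/M$, $\beta=M^{1/4}$. This is far below the deterministic threshold. At any fixed fraction of that threshold, the error stays bounded away from zero as memory grows.

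### 4.3 Lower bounds for general curves

The next result constrains only one player. Column may know both payoff matrices and try to help. Here $v_t$ is the conditional mean of his move given all past moves.

**Proposition 3.** *Suppose $D\ne0$, $M\ge K$ and $N\ge M^2$. Let Row follow (1), with any $\beta\ge0$ and any curve of mean age at most $M$. Let Column use any strategy.*

*(i) If the curve is non-increasing, then $\varepsilon\gtrsim M^{-1/3}$.*

*(ii) For every curve, $\varepsilon\gtrsim M^{-1/2}\log M$.*

*If $B\ne0$, the same holds with the players exchanged.*

The proof is in Appendix D. An error $\varepsilon$ forces $\beta\gtrsim1/\varepsilon$, so Row's weighted average of Column's moves must be held constant to within about $\varepsilon^2$. Column must therefore offset the randomness of his own past moves, using corrections of size $\varepsilon$.

Such corrections cannot offset the last $c/\varepsilon^2$ moves. Under a non-increasing curve these moves leave noise of order at least $1/(\varepsilon M)$, which explains (i). For (ii), we show that a generating function of Column's response must nearly vanish at about $\log M$ points. Each point adds about $(\log M)/M$ to the squared error.

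### 4.4 Curves that attain the bounds

**Proposition 4.** *There is $\nu_0>0$, depending only on the game, such that the following holds for $M\ge K$ when both players use (3).*

*(i) Take $\nu=0$, $\alpha=1/M$ and $\theta=M^{-2/3}$. The curve is decreasing, its mean age is at most $M$, and $\varepsilon\lesssim M^{-1/3}$ for every $N\ge M^2$.*

*(ii) Take $\nu=\nu_0$, $\alpha=2(\log M)/M$ and $\theta=\alpha(\log M)/\nu_0$. The mean age is at most $M$, and $\varepsilon\lesssim M^{-1/2}\log M$ whenever $M^2\le N\le\exp(cM/\log^2M)$.*

The proof is in Appendix E. It treats the full nonlinear stochastic process, started from uniform play. Neither curve uses the location of the NE, beyond the requirement that $\nu_0$ be small enough.

## 5 Conclusion

In discoordination games, the square-root stability threshold of EWA is a property of geometric forgetting. At the same mean age, non-increasing curves reach order $M$ and arbitrary curves reach $\exp\Theta(\sqrt M)$. When the NE is not uniform, the three classes also differ in how closely realized play can follow it.

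Two questions remain open. We have not identified the constant in the exponent of Proposition 1(iii). Nor do we know whether a fixed curve attains the rate $M^{-1/2}\log M$ over an unlimited horizon, since our proof does not control recovery from a rare large fluctuation. If both players clear their memory every $\lceil M^2\rceil$ rounds, Proposition 4(ii) applies to each block and the rate persists, but that rule lies outside (1).

## A Preliminaries

Write $\mathbb E_t$ for expectation given the moves before round $t$, with $\mathbb E_t=\mathbb E$ for $t\le0$. The variables $\xi_t=g_t-F(Z_t)$ and $\eta_t=b_t-v_t$ are bounded martingale differences. Terms with a negative time index are taken to be zero.

**The curve.** If the mean age is at most $M$, Jensen's inequality gives

$$W(r)\ge r^M\qquad(0<r<1).\tag{5}$$

By Markov's inequality, the first $\lfloor2M\rfloor$ weights sum to at least $1/2$. For a non-increasing curve it follows that

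$$w_1+\dots+w_\ell\ge \ell/(4M)\qquad(1\le \ell\le2M).\tag{6}$$

**The fixed point.** Eliminating $\bar y$ gives

$$\bar x=\beta\big[A\tanh\big(\beta(C\tanh\bar x+D)\big)+B\big].$$

The right side is bounded and non-increasing in $\bar x$, so $\bar Z$ exists and is unique. It is continuous in $\beta$, because $\det(I-\beta F')>0$.

The Jacobian $F'(Z^*)$ is invertible. The implicit function theorem, applied to $F(Z)=Z/\beta$, therefore gives $|\bar Z-Z^*|\lesssim1/\beta$ for large $\beta$. Since also $|\bar Z|\lesssim\beta$, for all $\beta>0$ we have

$$|\bar Z|\lesssim1,\qquad G\asymp1,\qquad|\bar Z-Z^*|\lesssim1/\beta.\tag{7}$$

**Relative entropy.** For $Q=(x_0,y_0)$ in a fixed bounded set, let

$$H_Q(x,y)=|C|\int_{x_0}^x(\tanh s-\tanh x_0)\,ds+|A|\int_{y_0}^y(\tanh s-\tanh y_0)\,ds.$$

For $Q=Z^*$ this is the classical conserved quantity of the replicator dynamics (Hofbauer and Sigmund, 1998). Its Hessian is bounded, and is uniformly positive definite on bounded sets. Since $AC<0$,

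$$\nabla H_Q(Z)\cdot\big(F(Z)-F(Q)\big)=0.\tag{8}$$

Directly from the definition,

$$H_Q(Z)\asymp\min(|Z-Q|,|Z-Q|^2),\qquad|\nabla H_Q(Z)|=|F(Z)-F(Q)|\asymp\min(1,|Z-Q|).\tag{9}$$

In particular $|\nabla H_Q|^2\lesssim H_Q$, so $\sqrt{H_Q}$ is Lipschitz. We write $H=H_{Z^*}$ and $\bar H=H_{\bar Z}$.

**Lemma A.1.** *Suppose $D\ne0$, Row follows (1), and Column uses any strategy. Put $m_t=\sum_{k=1}^tw_k(b_{t-k}-v^*)$, so that $x_t=\beta Am_t$. If $\varepsilon\le c$, then $\beta\gtrsim1/\varepsilon$, and $m^*=x^*/(\beta A)$ satisfies $\langle|m_t-m^*|\rangle\lesssim\varepsilon^2$.*

*Proof.* We have

$$|x_t-x^*|\lesssim|u_t-u^*|+\beta(u_t-u^*)^2.$$

If $|u_t-u^*|\le(1-|u^*|)/2$, this holds because $\tanh^{-1}$ is Lipschitz there. Otherwise it follows from $|x_t|\le2|A|\beta$. Thus

$$\langle|x_t-x^*|\rangle\lesssim\varepsilon+\beta\varepsilon^2.\tag{10}$$

Since $\mathbb Eb_t=\mathbb Ev_t$, we also have $|\langle x_t\rangle|\le\beta|A|\varepsilon$. Hence $|x^*|\lesssim\varepsilon+\beta\varepsilon$. As $x^*\ne0$, this gives $\beta\gtrsim1/\varepsilon$ for small $\varepsilon$. Dividing (10) by $\beta|A|$ completes the proof. □

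**Lemma A.2.** *For the family (3), the function $R=1/P-1/P_0$ is a power series $\sum_{n\ge0}R_nz^n$, with $R(1)=1/\beta$ and*

$$\rho:=\sum_{n\ge0}|R_n|(1-\alpha)^{-n}\lesssim\nu+\alpha/\theta.$$

*Proof.* Put $r=1-\alpha$, $x=\nu\theta/r\le1$ and $\psi(s)=(1-s)e^{-xs/(1-s)}$. Then

$$R(z)=\frac1{2\theta}\left(1+\frac{\theta z/2}{1-(1-\theta/2)z}\right)\frac{\psi(rz)-1+z}{z}.$$

The weighted norm defining $\rho$ is submultiplicative. The factor in parentheses has norm $1+(\theta/2)/(\theta/2-\alpha)\le3$.

Write $\psi(s)=1-(1+x)s+\sum_{n\ge2}\psi_ns^n$. The generating function of the Laguerre polynomials gives

$$\psi''(s)=x^2(1-s)^{-3}e^{-xs/(1-s)}=x^2\sum_{n\ge0}L_n^{(2)}(x)s^n.$$

By Szegő (1975, Theorem 7.6.4), uniformly in $x$, we have $L_n^{(2)}(x)=O(n^2)$ for $0\le x\le1/n$ and $L_n^{(2)}(x)=O(x^{-5/4}n^{3/4})$ for $1/n\le x\le1$. Therefore

$$|\psi_n|\lesssim x^2\min\{1,(nx)^{-5/4}\},\qquad\sum_{n\ge2}|\psi_n|\lesssim x.$$

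The last factor of $R$ equals $\alpha-\nu\theta+\sum_{n\ge2}\psi_nr^nz^{n-1}$, so its norm is $\lesssim\alpha+\nu\theta$. This proves the bound. Finally, $R(1)=1/\beta$ because $1/P_0$ vanishes at $1$. □

## B Proof of Proposition 1

**Geometric curves.** The roots of (2) satisfy $1/z=1-\alpha\pm i\alpha\beta G$. Stability is therefore equivalent to $\beta G\le\sqrt{2/\alpha-1}$. With (7), this gives (i).

**Upper bounds.** Stability says that $f=G\beta W$ omits the values $\pm i$ in the unit disc, and $f(0)=0$. By the theorems of Schottky and Landau (Ahlfors, 1973, Chapter 1), every holomorphic function with these two properties satisfies

$$\log|f(z)|\le\frac K{1-|z|},\qquad|f'(0)|\le K,$$

with an absolute constant $K$.

Take $z=1-M^{-1/2}$ in the first inequality. By (5) and (7), $\log\beta\lesssim\sqrt M$. For a non-increasing curve, the second inequality and $w_1\ge1/(4M)$ give $\beta\lesssim M$.

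Under the hypothesis of (iv), continuity of $\beta G$ in $\beta$ shows that $f$ omits both rays $\pm i[1,\infty)$. The function $2z/(1-z^2)$ maps the disc conformally onto the complement of these rays. Schwarz's lemma then gives $|f(r)|\le2r/(1-r^2)$. Taking $r=1-1/M$ and using (5) proves (iv).

**Examples.** We claim that (3) is stable whenever $\theta$, $\nu$ and $\alpha/\theta$ are at most a small constant $\nu_0$.

Suppose (2) has a root with $|z|\le1$. Then $z\ne0$. Put $s=(1/z-1)/\theta$, so that $1/P_0(z)=s(s+1)/(2s+1)$. Equation (2) becomes

$$s(s+1)=\omega(2s+1),\qquad\omega=\pm iG-R(z).\tag{11}$$

If $\omega$ is imaginary and non-zero, both roots of this quadratic have negative real part. Indeed, a root satisfies $1/s+1/(s+1)=1/\omega$, and the left side has positive real part when $\operatorname{Re}s\ge0$.

By (7), $G$ lies in a compact subset of $(0,\infty)$. By Lemma A.2, $|R(z)|\lesssim\nu_0$. For small $\nu_0$, continuity of the roots of (11) gives $\operatorname{Re}s\le-c$ and $|s|\le K$. Then

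$$|z|^{-2}=1+2\theta\operatorname{Re}s+\theta^2|s|^2<1$$

for small $\theta$. This contradiction proves the claim.

Now take $\theta=\nu_0$. The choice $\nu=0$, $\alpha=1/M$ gives a decreasing curve with $\beta=\nu_0M$. The choice $\nu=\nu_0$, $\alpha=M^{-1/2}$ gives $\beta\ge\exp(\nu_0^2\sqrt M)$. By (4), both curves have mean age at most $M$ when $M$ is large. □

## C Proof of Proposition 2

Put $h=\alpha\beta$. For the geometric curve,

$$Z_{t+1}-Z_t=-\alpha(Z_t-\bar Z)+h\big(F(Z_t)-F(\bar Z)\big)+h\xi_t.\tag{12}$$

This step has length $\lesssim h$, because $|Z_t|,|\bar Z|\lesssim\beta$.

**Upper bound.** Taylor's formula, (8) and convexity give

$$\mathbb E_t\bar H(Z_{t+1})\le(1-\alpha)\bar H(Z_t)+Kh^2.$$

Hence $\langle\bar H(Z_t)\rangle\lesssim\alpha\beta^2+1/(\alpha N)$. By (7) and (9), $\varepsilon^2\lesssim\beta^{-2}+\langle\bar H(Z_t)\rangle$. The bound follows, since $1/(\alpha N)\le\sqrt\alpha\le\beta^{-2}+\alpha\beta^2$ and trivially $\varepsilon\lesssim1$.

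**Lower bound.** By symmetry assume $D\ne0$. We may also assume that $\varepsilon$ is below a small constant. Lemma A.1 gives $\varepsilon\gtrsim1/\beta$, so it remains to prove $\varepsilon\gtrsim\beta\sqrt\alpha$.

We first bound the step size. Given the past, the two possible values of $x_{t+1}$ differ by $2h|A|$, and each has probability at least $(1-|v_t|)/2$. One of them is at distance at least $h|A|$ from $x^*$. Thus

$$\mathbb E(u_{t+1}-u^*)^2\gtrsim\min(h,1)^2\,\mathbb E(1-|v_t|).$$

Averaging gives $\varepsilon^2\gtrsim\min(h,1)^2(1-|v^*|-\varepsilon-1/N)$, and so $h\lesssim\varepsilon$.

Let $\lambda$ be a large constant, put $\delta=\lambda\varepsilon$, and assume $\delta\le1$. Until we fix $\lambda$, the other constants do not depend on it. Choose a smooth function $\varphi$ with $\varphi(s)=s$ on $[0,1]$ and $\varphi$ constant on $[2,\infty)$. Let $\Phi=\varphi(\bar H/\delta^2)$. By (9), everywhere,

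$$|\Phi|\lesssim1,\qquad|\nabla\Phi(Z)\cdot(Z-\bar Z)|\lesssim1,\qquad\|\nabla^2\Phi\|\lesssim\delta^{-2}.$$

Let $I_t$ be the indicator of the event $\bar H(Z_t)>\delta^2/4$. On this event $|Z_t-\bar Z|\gtrsim\delta$. Since $|\bar Z-Z^*|\lesssim\varepsilon$, for large $\lambda$ it follows that $|Z_t-Z^*|\gtrsim\delta$. Markov's inequality gives $\langle I_t\rangle\lesssim\lambda^{-2}$.

If $I_t=0$ and $\lambda$ is large, the segment from $Z_t$ to $Z_{t+1}$ lies in $\{\bar H\le\delta^2\}$, because $h\lesssim\varepsilon$. There the eigenvalues of $\nabla^2\Phi$ are at least $c\delta^{-2}$. Also $Z_t$ is bounded, so the step has conditional variance at least $ch^2$.

Taylor's formula, (8) and (12) now give

$$\mathbb E_t\Phi(Z_{t+1})-\Phi(Z_t)\ge-K\alpha+\frac{h^2}{\delta^2}(c-KI_t).$$

Fix $\lambda$ so large that $K\langle I_t\rangle\le c/2$, and average over $t$. The left side telescopes, so $h^2/\delta^2\lesssim\alpha+1/N\lesssim\alpha$. This says that $\alpha\beta^2\lesssim\varepsilon^2$. □

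## D Proof of Proposition 3

We may assume $\varepsilon\le M^{-1/3}$ in (i) and $\varepsilon\le M^{-1/2}\log M$ in (ii). For large $M$, Lemma A.1 then applies, and

$$\sigma^2:=\langle\eta_t^2\rangle=1-\langle v_t^2\rangle\ge c.$$

### D.1 Non-increasing curves

Let $\ell=\lfloor\gamma M^{2/3}\rfloor$, where $\gamma\le1$ is a small constant. Define

$$s^2=\sum_{k\le\ell}w_k^2,\qquad\zeta_t=\sum_{k\le\ell}w_k\eta_{t-k},\qquad J_t=\sum_{k\le\min(\ell,t)}w_k(v_{t-k}-v^*).$$

Orthogonality gives $\langle\zeta_t^2\rangle\ge s^2(\sigma^2-\ell/N)\gtrsim s^2$, and Azuma's inequality gives $\langle\zeta_t^4\rangle\lesssim s^4$. By Hölder's inequality, $\langle|\zeta_t|\rangle\ge cs$, with $c$ independent of $\gamma$. Also,

$$\langle|J_t|\rangle\le\varepsilon\sqrt\ell\,s\le\sqrt\gamma\,s.$$

The variable $X_t=m_t-m^*-J_t$ differs from $\zeta_t$ by a quantity known before round $t-\ell$. Since $\mathbb E_{t-\ell}\zeta_t=0$, we have $\zeta_t=X_t-\mathbb E_{t-\ell}X_t$. By Lemma A.1,

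$$cs\le2\langle|X_t|\rangle\le K\varepsilon^2+2\sqrt\gamma\,s.$$

For small $\gamma$ this gives $\varepsilon^2\gtrsim s$. Finally, (6) and the Cauchy–Schwarz inequality give $s\ge\sqrt\ell/(4M)\gtrsim M^{-2/3}$. □

### D.2 Arbitrary curves

**Step 1: Column's response to his own noise.** Define the polynomial

$$f(z)=\sum_{k=0}^{N-1}f_kz^k,\qquad f_k=\langle\eta_{t-k}(b_t-v^*)\rangle.$$

Then $f_0=\sigma^2$, and $f_k=\langle\eta_{t-k}(v_t-v^*)\rangle$ for $k\ge1$. The shifted sequences $(\eta_{t-k})_t$ are orthogonal for the inner product $\langle X_tY_t\rangle$, and have norm at most one. Bessel's inequality gives

$$\sum_{k\ge0}f_k^2\le\sigma^4+\varepsilon^2.\tag{13}$$

**Step 2: $f$ is small on an interval.** Let $\tau=(\log M)/(40M)$ and $r\in[1-2\tau,1-\tau]$. For large $M$ we have $1-r\ge1/M$, and (5) gives $W(r)\ge e^{-4\tau M}=M^{-1/10}$.

Put $S_t=\sum_{k=0}^tr^k\eta_{t-k}$. Then $\mathbb ES_t=0$, $\mathbb ES_t^2\le M$ and $|S_t|\le2M$. Azuma's inequality gives

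$$\mathbb P(|S_t|>M^{3/5})\le2\exp(-M^{1/5}/8).$$

Since $|m_t-m^*|\lesssim1$, Lemma A.1 yields

$$|\langle S_tm_t\rangle|=|\langle S_t(m_t-m^*)\rangle|\lesssim M^{3/5}\varepsilon^2+M^{-1}\lesssim M^{-2/5}\log^2M.\tag{14}$$

We now compute the same quantity in another way. Let $q_t=\mathbb E[S_t(b_t-v^*)]$. Then $|q_t|\le2\sqrt M$ and $f(r)=N^{-1}\sum_{t<N}q_t$. Later values of $\eta$ are orthogonal to earlier moves, so $\mathbb E[S_t(b_{t-k}-v^*)]=r^kq_{t-k}$ for $k\le t$. Hence

$$\langle S_tm_t\rangle=\sum_{k\ge1}w_kr^k\,\frac1N\sum_{0\le t<N-k}q_t.$$

This differs from $W(r)f(r)$ by at most $2\sqrt M\sum_kkw_k/N\le2M^{-1/2}$. Combining this with (14) and dividing by $W(r)$, we obtain for large $M$

$$|f(r)|\le M^{-1/4}\qquad\text{for all }r\in[1-2\tau,1-\tau].\tag{15}$$

**Step 3: the cost of being small.** Let $n=\lfloor(\log M)/20\rfloor$ and $r_j=1-\tau(1+j/n)$ for $1\le j\le n$. Consider the Blaschke product

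$$\mathcal B(z)=\prod_{j=1}^n\frac{r_j-z}{1-r_jz}.$$

It has modulus one on the unit circle, and $1/\mathcal B(0)\ge1+n\tau$. Since $1-r_ir_j\le4\tau$ and $|r_i-r_j|=\tau|i-j|/n$,

$$|\mathcal B'(r_j)|\ge\frac1{4\tau}\,\frac{(j-1)!\,(n-j)!}{(4n)^{n-1}}\ge\frac1{4\tau}\,\frac{(n-1)!}{(8n)^{n-1}}\ge\frac{(8e)^{-n}}{4\tau}\ge\frac{M^{-1/5}}{4\tau}.$$

The residue theorem gives

$$\frac1{2\pi i}\oint_{|z|=1}\frac{f(z)}{z\,\mathcal B(z)}\,dz=\frac{\sigma^2}{\mathcal B(0)}+\sum_{j=1}^n\frac{f(r_j)}{r_j\,\mathcal B'(r_j)}.$$

By the Cauchy–Schwarz inequality, Parseval's identity and (13), the left side has modulus at most

$$\sqrt{\sigma^4+\varepsilon^2}\le\sigma^2+\frac{\varepsilon^2}{2\sigma^2}.$$

By (15), the sum on the right has modulus at most $8n\tau M^{-1/20}$. Therefore

$$\frac{\varepsilon^2}{2\sigma^2}\ge n\tau\big(\sigma^2-8M^{-1/20}\big).$$

For large $M$ this gives $\varepsilon^2\gtrsim n\tau\gtrsim(\log^2M)/M$. □

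## E Proof of Proposition 4

We show that if $\theta$, $\nu$ and $\alpha/\theta$ are at most a small constant $\nu_0$, then for every $N$

$$\varepsilon^2\lesssim\theta+\beta^{-2}+\frac1{\alpha N}+Ne^{-c/\theta}.\tag{16}$$

If moreover $\nu=0$, we show that

$$\varepsilon^2\lesssim\theta+\beta^{-2}+\frac1{\alpha N}+\frac{\theta^4}{\alpha^2}.\tag{17}$$

These bounds imply the proposition. In (i), formula (4) gives $\beta=M^{1/3}$ and mean age at most $M$, and every term in (17) is at most $M^{-2/3}$. In (ii), it gives $\beta\ge M$ and mean age at most $(1+\log M)/\alpha\le M$. On the stated range of $N$, the right side of (16) is then $\lesssim\theta\asymp(\log^2M)/M$.

**Step 1: reduction to the reference rule.** In terms of generating series, (1) reads $Z=Pg$. Equivalently $Z=P_0(g-d)$, where

$$d_t=\sum_{n=0}^tR_nZ_{t-n}.$$

Thus $Z$ is the sum of the two terms of $P_0$ applied to $g-d$. Let $Y$ be the first of these terms minus the second, and put $X=Z-Y$. Then $Z_0=Y_0=0$ and

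$$Z_{t+1}=Z_t+\theta\big(2F(Z_t)-\tfrac12X_t+2\xi_t-2d_t\big),\qquad Y_{t+1}=Y_t+\tfrac\theta2X_t.\tag{18}$$

**Step 2: a Lyapunov function.** Let

$$V(Z,Y)=H(Z)+H(Y)-\mu\,F(Y)\cdot X.$$

By (9), $|F(Y)||X|\lesssim H(Z)+H(Y)$. For small $\mu>0$, $V$ is therefore within a factor two of $H(Z)+H(Y)$ everywhere.

Write $V_t=V(Z_t,Y_t)$ and $\Lambda=V_0+2=2H(0)+2$. On $\{V\le\Lambda\}$, both $Z$ and $Y$ lie in the compact convex set $\{H\le2\Lambda\}$, which does not depend on $\mu$. There, along the flow $\dot Z=2F(Z)-X/2$, $\dot Y=X/2$, identity (8) gives

$$\frac d{dt}\big[H(Z)+H(Y)\big]=-\tfrac12\big(\nabla H(Z)-\nabla H(Y)\big)\cdot X\le-c|X|^2.$$

Since $F$ is Lipschitz,

$$\frac d{dt}\big[F(Y)\cdot X\big]=\tfrac12X\cdot F'(Y)X+2F(Y)\cdot F(Z)-F(Y)\cdot X\ge|F(Y)|^2-K|X|^2.$$

On $\{V\le\Lambda\}$ we also have

$$V\asymp|Z-Z^*|^2+|Y-Z^*|^2\asymp|X|^2+|F(Y)|^2,\qquad|\nabla V|^2\lesssim V.$$

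Fixing $\mu$ small enough gives $\dot V\le-cV$ on this set.

Apply Taylor's formula to (18), and bound $|\nabla V||d_t|$ by a small multiple of $V$ plus $K|d_t|^2$. Whenever $V_t\le\Lambda$ and $|d_t|\le1$, we obtain

$$\mathbb E_tV_{t+1}-V_t\le-c\theta V_t+K\theta|d_t|^2+K\theta^2,\qquad|V_{t+1}-V_t|\le K\theta.\tag{19}$$

**Step 3: proof of (16).** Let $T$ be the first time at which $V_t>\Lambda$. For $t<T$, all of $Z_0,\dots,Z_t$ are bounded, so Lemma A.2 gives $|d_t|\lesssim\rho\lesssim\nu_0$. For small $\nu_0$, (19) therefore applies before $T$.

If $t<T$ and $V_t\ge1$, the drift in (19) is at most $-c\theta/2$. For a small constant $\lambda>0$,

$$\mathbb E_te^{\lambda(V_{t+1}-V_t)/\theta}\le1-c\lambda/2+K\lambda^2\le1.$$

If $t<T$ and $V_t<1$, then $V_{t+1}\le3/2$. Together these two cases give

$$\mathbb Ee^{\lambda V_{N\wedge T}/\theta}\le e^{\lambda V_0/\theta}+Ne^{3\lambda/(2\theta)}.$$

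Since $V_T>V_0+2$, it follows that

$$\mathbb P(T\le N)\le2Ne^{-\lambda/(2\theta)}.\tag{20}$$

Next, write

$$d_t=\sum_{n\le t}R_n(Z_{t-n}-Z^*)+Z^*\sum_{n\le t}R_n.$$

By Lemma A.2, the last sum is within $\rho(1-\alpha)^t$ of $1/\beta$. Young's convolution inequality gives, on every sample path,

$$\sum_{t<N\wedge T}|d_t|^2\lesssim\rho^2\sum_{t<N\wedge T}V_t+\frac N{\beta^2}+\frac1\alpha.$$

Sum (19) over $t<N\wedge T$ and take expectations. For small $\nu_0$, the term containing $\rho^2$ is absorbed by the negative drift. Using $\alpha\le\theta$, we obtain

$$\langle V_t\mathbf 1_{t<T}\rangle\lesssim\theta+\beta^{-2}+\frac1{\alpha N}.$$

Since $\varepsilon^2\lesssim\langle V_t\mathbf 1_{t<T}\rangle+\mathbb P(T\le N)$, this and (20) prove (16).

**Step 4: proof of (17).** For $\nu=0$ we have $\beta=\theta/\alpha$, and the formula for $R$ in Lemma A.2 gives $d_t=(Z_t+Y_t)/(2\beta)$. Both $|Z_t|$ and $|Y_t|$ are $\lesssim\beta$, so $d_t$ is bounded. The recursion

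$$X_{t+1}=(1-\theta)X_t+2\theta(g_t-d_t)$$

then shows that $X_t$ is bounded. Consequently the increments of $Z_t$, $Y_t$ and $V_t$ are $\lesssim\theta$ at all times.

Using $\bar Z=\beta F(\bar Z)$, rewrite (18) as

$$Z_{t+1}-Z_t=2\theta\big(F(Z_t)-F(\bar Z)+\xi_t\big)+(\tfrac\theta2-\alpha)(Y_t-Z_t)+2\alpha(\bar Z-Z_t).$$

Let $U_t=\bar H(Z_t)+\bar H(Y_t)$. Taylor's formula, (8) and convexity of $\bar H$ give

$$0\le U_{t+1}\le(1-\alpha)U_t+2\theta\,\nabla\bar H(Z_t)\cdot\xi_t+K\theta^2.$$

Squaring, and using $|\nabla\bar H|^2\lesssim\bar H$,

$$\mathbb E_tU_{t+1}^2\le(1-\alpha)^2U_t^2+K\theta^2U_t+K\theta^4\le(1-\alpha)U_t^2+K\theta^4/\alpha.$$

Hence $\langle U_t^2\rangle\lesssim1/(\alpha N)+\theta^4/\alpha^2$. Since $\beta\ge1/\nu_0$, estimates (7) and (9) show that $V_t>\Lambda$ implies $U_t\ge c$. Therefore

$$\langle\mathbf 1_{V_t>\Lambda}\rangle\lesssim\frac1{\alpha N}+\frac{\theta^4}{\alpha^2}.$$

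When $V_t\le\Lambda$, we have $|d_t|\lesssim1/\beta$ and (19) applies. When $V_t>\Lambda$, we use $|V_{t+1}-V_t|\lesssim\theta$. Averaging over $t<N$ gives

$$\langle V_t\mathbf 1_{V_t\le\Lambda}\rangle\lesssim\theta+\beta^{-2}+\frac1{\theta N}+\langle\mathbf 1_{V_t>\Lambda}\rangle.$$

Finally, $\varepsilon^2\lesssim\langle V_t\mathbf 1_{V_t\le\Lambda}\rangle+\langle\mathbf 1_{V_t>\Lambda}\rangle$, which proves (17). □
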